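\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{claim}{Original statement}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Interpolation Using Shuffled Linear Models:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits Bliek's theorem that a Shuffled Linear Model (SLM) with at
most $N/(n+1)$ local models almost surely fits $N$ samples in $\R^n$ to any
accuracy, provided the augmented input matrix has full rank. That statement is
false, even when $n+1$ divides $N$, and two optimal corrections are proved in
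its place. For inputs in general position, $\lceil N/(n+1)\rceil$ models give
zero error. Under the original rank condition, with $N>n$, the right number is
$\lceil (N-n+1)/2\rceil$. Both follow from one short lemma, which uses only
Gaussian elimination and the fact that a nonzero analytic function of one
variable has isolated zeros.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic question about any class of nonlinear models is how large a model must
be to fit a given set of samples. The question becomes one of linear algebra if
the nonlinear parameters are drawn at random and only the linear ones are
trained, as in the Extreme Learning Machine (ELM) of Huang et
al.~\cite{huang2006}. Every choice of outputs can then be fitted precisely when
a certain random matrix has independent rows.

The Shuffled Linear Model (SLM) of Bliek~\cite{bliek} multiplies each random
Gaussian on $\R^n$ by a trainable affine function, so that each local model has
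$n+1$ parameters per output. The main theorem of that paper asserts that
$N/(n+1)$ local models suffice for $N$ samples, under a rank condition on the
inputs. Its argument runs through three lemmas. It combines a Kronecker product
with an infinite system of derivative equations, in the manner of Tamura and
Tateishi~\cite{tamura}. The use of such systems in ELM theory has since been
criticised by Holzm\"uller~\cite{holzmuller} and by Perfilieva et
al.~\cite{perfilieva}.

Bounds of the same order are known for other networks. Baum~\cite{baum} and
Bubeck et al.~\cite{bubeck} obtain them for inputs in general position, with
units chosen to suit the data. Fiat et al.~\cite{fiat} use linear functions
with random threshold gates, and lose a logarithmic factor. The closest results
are those of Zhang et al.~\cite[Lemma~E.1]{zhang} and of Madden and
Thrampoulidis~\cite{madden}, who prove full rank for matrices with the same
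block structure as here. They treat analytic ridge functions and generic inputs,
whereas the present problem concerns Gaussians and a prescribed set of inputs.
To the author's knowledge, no other proof or correction of the SLM theorem has
appeared.

The aim of this paper is a simpler proof of that theorem. The statement as
printed cannot be proved, because it is false. It is therefore repaired in two
ways: the bound is kept, up to rounding, under a stronger condition, and the
condition is kept with the best possible bound. One argument gives both
versions. It also proves the printed statement for every pair $(n,N)$ for which
that statement is true.

The ingredients of the argument are familiar. Using an echelon basis to isolate
dominant terms in a one-parameter family of matrices is the idea behind a lemma
of Gabizon and Raz~\cite[Lemma~6.1]{gabizon}. Bounding a rank through a limit
in which each block retains its own affinely independent points is central to
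the work of Draisma~\cite{draisma} on secant varieties. The passage from one
good parameter value to almost all of them by analyticity is
standard~\cite{holzmuller,madden}. What is added here is their application to
the SLM, one width parameter at a time.

Section~\ref{sec:SLM} recalls the model, and Section~\ref{sec:corr} gives the
original statement and a counterexample. The proof is in Section~\ref{sec:main},
together with the optimality of the bounds. Section~\ref{sec:int} interprets
the argument, and Section~\ref{sec:concl} concludes.

\section{SLM summary}\label{sec:SLM}

Throughout, $(x_j,y_j^*)\in\R^n\times\R^m$, $j=1,\ldots,N$, are fixed samples.
As in \cite[Lemma~2]{bliek}, calling them \emph{distinct} means that the inputs
$x_j$ are distinct.

\begin{definition}
A \emph{SLM with $h$ local models} is a function
\begin{equation}
  SLM(x)=\sum_{i=1}^h g_i(x)(\alpha_i x+\beta_i),
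  \qquad g_i(x)=e^{-b_i\|x-a_i\|^2}.
\end{equation}
The coefficients $\alpha_i\in\R^{m\times n}$ and $\beta_i\in\R^m$ are trained.
The pairs $(a_i,b_i)\in\R^n\times\R_{>0}$ are the first $h$ terms of a sequence
drawn from a continuous probability distribution.
\end{definition}

A continuous distribution is understood to have a density, as in the proof of
\cite[Lemma~2]{bliek}. Only two consequences will be used:
\begin{itemize}
\item[(C1)] each $a_i$ lies in any given hyperplane with probability zero;
\item[(C2)] given $a_i$ and all earlier pairs, $b_i$ lies in any given
countable set with probability zero.
\end{itemize}
These hold for independent draws from densities, and more generally whenever
the parameters have a joint density.

Let $z_j=[x_j^T\ \ 1]^T$ and $D_i=\diag(g_i(x_1),\ldots,g_i(x_N))$, and put
\begin{equation}
  Z=[z_1\ \ldots\ z_N]^T,\qquad
  K=[D_1Z\ \ \ldots\ \ D_hZ]_{N\times(n+1)h}.
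\end{equation}
With $\Gamma=[\alpha_1\ \beta_1\ \ldots\ \alpha_h\ \beta_h]^T$, row $j$ of
$K\Gamma$ is $SLM(x_j)^T$. Writing $Y^*=[y_1^*\ \ldots\ y_N^*]^T$, the training
error is thus
\begin{equation}
  E=\sum_{j=1}^N\|SLM(x_j)-y_j^*\|^2=\|K\Gamma-Y^*\|_F^2 .
\end{equation}
Linear regression minimises $E$ by taking $\Gamma=K^\dagger Y^*$, where
$K^\dagger$ is the pseudo-inverse. If $\rank K=N$, the columns of $K$ span
$\R^N$, and the minimum is zero for every $Y^*$.

\section{Proposed correction}\label{sec:corr}

In this notation, the main theorem of \cite{bliek} (Theorem~2 there) makes the
following assertion.

\begin{claim}
Suppose that the $N$ samples are distinct and that $Z$ has full rank. For each
$\epsilon>0$ there is an $h\le N/(n+1)$ for which linear regression almost
surely gives $E<\epsilon$.
\end{claim}

A count of parameters suggests that $N/(n+1)$ should be rounded up. The next
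example shows that rounding is not the only problem. Here and below, $e_l$
denotes a standard basis vector.

\begin{prop}\label{prop:counter}
Let $n=4$, $m=1$ and $N=10$. Take $x_j=je_1$ and $y_j^*=(-1)^j$ for
$j=1,\ldots,7$, and take $e_2,e_3,e_4$ as the other inputs, with any outputs.
Then $Z$ has full rank, but every SLM with $h\le N/(n+1)=2$ has $E\ge1$,
whatever its parameters.
\end{prop}

\begin{proof}
The inputs $e_1,2e_1,e_2,e_3,e_4$ are affinely independent, so $\rank Z=5$.
Since coefficients may vanish, it suffices to treat $h=2$. Then
\[
  F(t)=\frac{SLM(te_1)}{g_2(te_1)}=e^{q(t)}\ell_1(t)+\ell_2(t),
\]
where $\ell_1,\ell_2$ are affine and $q$ is a polynomial of degree at most two.
If $E<1$, then $F(j)$ has sign $(-1)^j$ for $j=1,\ldots,7$. So $F$ has at least
six zeros, and by Rolle's theorem $F''$ has at least four. But $F''$ is $e^q$
times a polynomial of degree at most three, so it vanishes identically. Hence
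$F$ is affine, which contradicts the alternating signs.
\end{proof}

The faulty step is at the end of the proof of \cite[Lemma~3]{bliek}. There $K$
is obtained by selecting $N$ rows of a Kronecker product of large rank, and
these rows are taken to have maximal rank as well. In the example, the first
seven rows of each block $D_iZ$ have rank two, so the $10\times10$ matrix $K$
has rank at most $4+3=7$. Such examples are excluded by the following
condition.

\begin{definition}
The inputs are in \emph{general position} if any $n+1$ or fewer rows of $Z$ are
linearly independent.
\end{definition}

It is suggested in \cite{bliek} that the rank condition be secured by adding
noise to the samples. Noise with a joint density also gives general position
almost surely, since the Gram determinant of any $n+1$ or fewer rows of $Z$ is
a nonzero polynomial in the inputs.

\section{Approximation capabilities of the SLM}\label{sec:main}

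The proof follows the space of linear relations among the rows of $K$ as local
models are added. A lemma describes the effect of one new model, and the main
theorem follows by repeating it. The last subsection, which is not needed for
the proof, shows that the bounds cannot be lowered.

\subsection{Necessary lemma}

\begin{lemma}\label{lem:step}
Suppose that any $k$ or fewer of the vectors $z_1,\ldots,z_N$ are linearly
independent. Let $d_1,\ldots,d_N$ be distinct real numbers and let $W$ be a
subspace of $\R^N$. Then for all but countably many $b\in\R$, the linear map
\[
  T_b(w)=\sum_{j=1}^N w_j\,e^{-bd_j}z_j,\qquad w\in W,
\]
has rank at least $s=\min(k,\dim W)$.
\end{lemma}

\begin{proof}
Assume $s\ge1$, and renumber so that $d_1<\cdots<d_N$. Gaussian elimination
gives $w^{(1)},\ldots,w^{(s)}\in W$ whose first nonzero entries equal $1$ and
occupy different positions $j_1,\ldots,j_s$. As $b\to\infty$,
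\begin{equation}\label{eq:limit}
  e^{bd_{j_l}}\,T_b(w^{(l)})
  =z_{j_l}+\sum_{j>j_l}w^{(l)}_j e^{-b(d_j-d_{j_l})}z_j
  \ \longrightarrow\ z_{j_l}.
\end{equation}
These $s$ limits are linearly independent. The Gram determinant of the $s$
vectors on the left is therefore an analytic function of $b\in\R$ with a
nonzero limit, so its zeros are isolated. At every other $b$, the vectors
$T_b(w^{(l)})$ are linearly independent.
\end{proof}

\subsection{Upper bounds on the number of local models}

The two bounds will be denoted by
\begin{equation}
  h_{\rm gen}=\left\lceil\frac{N}{n+1}\right\rceil,\qquad
  h_{\rm full}=\max\left(1,\left\lceil\frac{N-n+1}{2}\right\rceil\right).
\end{equation}

\begin{thm}\label{thm:main}
Let the $N$ samples be distinct, and suppose that any $k$ or fewer rows of $Z$
are linearly independent. Then for every $h\ge1$, with probability one,
\begin{equation}\label{eq:rank}
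  \rank K\ \ge\ \min\bigl(N,\ \rank Z+(h-1)k\bigr).
\end{equation}
In particular, with probability one, linear regression gives $E=0$ for all
desired outputs at once in each of the following cases:
\begin{itemize}
\item[(a)] the inputs are in general position and $h\ge h_{\rm gen}$;
\item[(b)] $Z$ has full rank and $h\ge h_{\rm full}$.
\end{itemize}
\end{thm}

\begin{proof}
Let $W_i=\{w\in\R^N: w^TD_1Z=\cdots=w^TD_iZ=0\}$. Then $\rank K=N-\dim W_h$,
and $\dim W_1=N-\rank Z$ because $D_1$ is invertible.

Let $i\ge2$. The points equidistant from two distinct inputs form a hyperplane,
so by (C1) the numbers $d_j=\|x_j-a_i\|^2$ are almost surely distinct.
Condition on $a_i$ and on all earlier pairs, which fixes the $d_j$ and
$W=W_{i-1}$. The space $W_i$ is the kernel of the map $T_{b_i}$ of
Lemma~\ref{lem:step}, so by (C2), almost surely,
\[
  \dim W_i\le\max(0,\ \dim W_{i-1}-k).
\]
Applying this for $i=2,\ldots,h$ proves (\ref{eq:rank}).

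In both (a) and (b), $\rank Z=\min(N,n+1)$. In case (a) take $k=n+1$. In case
(b) take $k=2$, which is allowed because two different vectors with last entry
$1$ are linearly independent. In each case the right side of (\ref{eq:rank})
equals $N$.
\end{proof}

This is the whole proof. The derivative equations and the Kronecker product of
\cite{bliek} are both replaced by the limit (\ref{eq:limit}), and no ELM
theorem is needed beforehand. The Taylor and Cauchy--Binet expansions used for
the related rank theorem in \cite{madden} are not needed either, nor is any
analytic function of several variables.

For inputs in general position, (\ref{eq:rank}) gives $\rank K=\min(N,(n+1)h)$
for every $h$, which is the conclusion of \cite[Lemma~3]{bliek}. Note also that
the proof of the main theorem in \cite{bliek} writes $(n+1)N$ where its
statement has $N/(n+1)$. This appears to be a misprint, since $K$ is taken to
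be square there. If it is read literally, the resulting weaker assertion
follows from (b), as $h_{\rm full}\le N$.

\subsection{Optimality of the bounds}

\begin{thm}\label{thm:sharp}
For any inputs and any $h<h_{\rm gen}$, there are desired outputs for which the
minimal error is at least $1/N$ with probability at least $1/N$. For every $n$
and $N$, there are distinct inputs with $Z$ of full rank for which the same
holds for any $h<h_{\rm full}$.
\end{thm}

\begin{proof}
For $h=0$ the model is the zero function and the assertion is clear, so let
$h\ge1$. If $h<h_{\rm gen}$, then $K$ has fewer than $N$ columns. If
$h<h_{\rm full}$, then $2h<N-n+1$. In that case take the inputs $je_1$ for
$j=1,\ldots,N-n+1$, followed by $e_2,\ldots,e_n$, so that $\rank Z=n+1$. The
first $N-n+1$ rows have rank two in each block $D_iZ$. They therefore have rank
at most $2h$ in $K$, and are dependent.

In both cases $\rank K<N$ for all parameter values. Let $P=I-KK^\dagger$ be the
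orthogonal projection onto the complement of the column space of $K$. Then
$\sum_{j=1}^N\|Pe_j\|^2=N-\rank K\ge1$, so at least one of the $N$ events
$\|Pe_j\|^2\ge1/N$ always occurs. Fix a $j$ whose event has probability at
least $1/N$. For $Y^*=[e_j\ 0\ \ldots\ 0]$, the minimal error is $\|Pe_j\|^2$.
\end{proof}

\begin{cor}
For given $n$ and $N$, the original statement is true if and only if $N=n+1$,
or $n=1$ and $N$ is even.
\end{cor}

\begin{proof}
The minimal error does not increase with $h$. By Theorems~\ref{thm:main}(b)
and~\ref{thm:sharp}, the statement is therefore true exactly when
$h_{\rm full}\le N/(n+1)$. Equality holds in the two cases listed. Conversely,
the inequality and the definition of $h_{\rm full}$ give
\[
  (n+1)(h_{\rm full}-1)\ \le\ N-n-1\ \le\ 2(h_{\rm full}-1).
\]
So either $h_{\rm full}=1$ and $N=n+1$, or $n=1$ and $N=2h_{\rm full}$.
\end{proof}

\section{Interpretation of the proof}\label{sec:int}

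The argument can be read in terms of each of the model classes that the SLM
connects.

\subsection{Local linear model interpretation}

A nonzero vector $w\in W_i$ is a linear relation that the values of the first
$i$ local models obey at the inputs, however they are trained. Among the inputs
involved in such a relation, a very narrow Gaussian sees only the one nearest
its centre. Elimination produces relations with different nearest inputs, and
an affine function can take arbitrary values at up to $k$ inputs. One new model
therefore removes $k$ independent relations, or all that remain.

Narrow Gaussians serve only to show that a determinant is not identically zero.
The widths actually drawn may lie in any interval, such as the interval $(0,1)$
used in the experiments of \cite{bliek}. The result concerns exact arithmetic
and gives no bound on the condition number of $K$.

\subsection{ELM interpretation}

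The proof of (\ref{eq:rank}) does not use the relation between $z_j$ and $x_j$.
If each $z_j$ is replaced by the scalar $1$, then $\rank Z=k=1$ and $K$ becomes
the hidden layer matrix of an ELM with Gaussian nodes. This recovers the known
fact that $N$ such nodes almost surely interpolate $N$ distinct samples. For
large $N$, the SLM thus saves a factor of about $n+1$ in the number of nodes
for inputs in general position, but only a factor of about two in the worst
case.

\subsection{Takagi--Sugeno interpretation}

Consider an unnormalised Takagi--Sugeno model~\cite{takagi} with Gaussian
membership functions, one width per rule, and the product as conjunction. As
observed in \cite[Section~5.3]{bliek}, this model is a SLM, since the
memberships of rule $i$ multiply to $g_i$. Theorems~\ref{thm:main}
and~\ref{thm:sharp} hence apply with $h$ the number of rules, and give the
corrected form of \cite[Corollary~1]{bliek}.

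\section{Conclusions}\label{sec:concl}

Full rank of $Z$ does not guarantee that $N/(n+1)$ local models can fit $N$
samples. For $N>n$ it guarantees that $\lceil(N-n+1)/2\rceil$ models can, and
general position lowers this to $\lceil N/(n+1)\rceil$. Both numbers are
optimal, and both give zero error with probability one. They follow from a
single observation: if any $k$ inputs are affinely independent, each new random
local model raises the rank of $K$ by at least $k$, or brings it to $N$.

\begin{thebibliography}{99}

\bibitem{huang2006}
G.-B. Huang, Q.-Y. Zhu, C.-K. Siew, Extreme learning machine: theory and
applications, Neurocomputing 70 (2006) 489--501.

\bibitem{bliek}
L. Bliek, Universal approximation using shuffled linear models,
arXiv:1308.6498 (2013).

\bibitem{tamura}
S. Tamura, M. Tateishi, Capabilities of a four-layered feedforward neural
network: four layers versus three, IEEE Transactions on Neural Networks 8
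(1997) 251--255.

\bibitem{holzmuller}
D. Holzm\"uller, On the universality of the double descent peak in ridgeless
regression, arXiv:2010.01851 (2020).

\bibitem{perfilieva}
I. Perfilieva, N. Madrid, M. Ojeda-Aciego, P. Artiemjew, A. Niemczynowicz,
A critical analysis of the theoretical framework of the extreme learning
machine, arXiv:2406.17427 (2024).

\bibitem{baum}
E. B. Baum, On the capabilities of multilayer perceptrons, Journal of
Complexity 4 (1988) 193--215.

\bibitem{bubeck}
S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer, Network size and size of the
weights in memorization with two-layers neural networks, Advances in Neural
Information Processing Systems 33 (2020).

\bibitem{fiat}
J. Fiat, E. Malach, S. Shalev-Shwartz, Decoupling gating from linearity,
arXiv:1906.05032 (2019).

\bibitem{zhang}
J. Zhang, Y. Zhang, M. Hong, R. Sun, Z.-Q. Luo, When expressivity meets
trainability: fewer than $n$ neurons can work, Advances in Neural Information
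Processing Systems 34 (2021), arXiv:2210.12001.

\bibitem{madden}
L. Madden, C. Thrampoulidis, Memory capacity of two layer neural networks with
smooth activations, arXiv:2308.02001 (2023).

\bibitem{gabizon}
A. Gabizon, R. Raz, Deterministic extractors for affine sources over large
fields, Combinatorica 28 (2008) 415--440.

\bibitem{draisma}
J. Draisma, A tropical approach to secant dimensions, Journal of Pure and
Applied Algebra 212 (2008) 349--363, arXiv:math/0605345.

\bibitem{takagi}
T. Takagi, M. Sugeno, Fuzzy identification of systems and its applications to
modeling and control, IEEE Transactions on Systems, Man, and Cybernetics 15
(1985) 116--132.

\end{thebibliography}

\end{document}
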